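# Critical Exponents for Open-Loop Global Confinement of Noisy Double Integrators by One Repulsive Leader of Unrestricted Speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study non-interacting damped double integrators in $\mathbb R^d$, $d\ge2$, that are driven by white noise and repelled by one leader with force $Az/|z|^{2\alpha}$. The leader never observes the followers. It has no speed limit and may come arbitrarily close to them. Let the target trajectory have bounded velocity and acceleration. If $d=2$ and $\alpha>1$, or if $d\ge3$ and $\alpha\ge(d+1)/2$, we construct one smooth leader trajectory under which every follower's position converges exponentially to the target. This holds with probability one, from every initial state not located at the leader. Both exponents are sharp: below them, no leader trajectory even keeps the tracking error almost surely bounded from all such states. For $\alpha<1$, the exit time from any tube about the target has an exponential tail, uniformly over leader trajectories. The single case $d=2$, $\alpha=1$ is left open.

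## I. Introduction

This paper concerns herding tasks in which the herded agents are too small or too numerous to be observed, as in the transport of particles or robots at the micro-nanoscale. Such agents are also subject to thermal noise. We ask whether one leader, which can only repel them and whose path is fixed in advance, can collect all of them and keep them near a target trajectory forever.

Elamvazhuthi, Wilson and Berman [1] studied the noise-free planar problem. For $\alpha>1$ they showed that a rapidly circling leader creates an averaged potential well. The well carries followers that start near its center at low speed along a slowly traversed curve. Noise changes the problem, because it drives followers out of any well of fixed depth, at times and in directions unknown to the leader. We show that a leader of unrestricted speed can nevertheless achieve global, almost sure confinement, and we find the critical exponent for this property. It is $1$ in the plane and $(d+1)/2$ in dimension $d\ge3$. In particular, the inverse-square law suffices in the plane but not in space.

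Confinement by a repelling agent has mostly been analyzed for deterministic first-order followers [2], [3], [4]. The closest result is due to Bressan, Mazzola and Nguyen [4]. For a repulsion speed $r^{-\beta}$, they proved that compact sets can be confined if $\beta>d$, and that $\beta\ge d-1$ is necessary. Second-order deterministic models were studied by Ko and Zuazua [5]. Mertz, Nersesyan and Rissel [6] proved exact controllability of finitely many first-order particles by one singular particle. Their input depends on the initial state, and in their stochastic results the noise replaces the control. Feedback methods for large populations are surveyed in [7]. In our problem each follower has its own noise, the horizon is infinite, and one input must serve all initial states.

Several of our tools come from earlier work. Replacing a fast leader by a measure, and spreading that measure over a moving surface, are ideas from [2], [4]. The energy function in Lemma III.1 is of a type that is standard for Langevin dynamics [8]. Lemma IV.1 combines a modified norm in the spirit of hypocoercivity [9] with Nash's method [10]; see [11] for related smoothing estimates. The main new construction is a planar strategy that sets many small traps at random, deepens them by shrinking them, and carries them to the target.

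## II. Problem Statement

Let $d\ge2$. The leader has position $x_l(t)\in\mathbb R^d$, with $x_l(0)$ given. Follower $i$ has position $x^i$ and velocity $v^i$. We add noise to the model of [1]:
$$
\dot x_l=u(t),\qquad dx^i=v^i\,dt,\qquad dv^i=\big(F(x^i-x_l)-kv^i\big)\,dt+\sigma\,dW^i,\qquad F(z)=\frac{Az}{|z|^{2\alpha}}. \tag{1}
$$
Here $A,k,\sigma,\alpha>0$, and the $W^i$ are independent standard Brownian motions. We write $\beta=2\alpha-1$, so that $|F(z)|=A|z|^{-\beta}$.

An *input* is a deterministic $C^1$ function $u$, not necessarily bounded. Solutions are considered up to their first collision with the leader. Throughout, the target $\gamma:[0,\infty)\to\mathbb R^d$ is $C^2$, with $|\dot\gamma|,|\ddot\gamma|\le\Gamma$.

The followers do not interact, so we treat one and drop the index $i$. An almost sure statement then holds simultaneously for any finite or countable population.

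**Definition II.1.** System (1) is *globally confinable* about $\gamma$ if there is one input such that, for every initial state with $x(0)\ne x_l(0)$, almost surely the solution exists for all time and $\sup_t|x(t)-\gamma(t)|<\infty$.

Our results are as follows. They hold for all positive $A$, $k$ and $\sigma$.

| Dimension | Globally confinable, with exponential convergence | Not globally confinable |
|---|---|---|
| $d=2$ | $\alpha>1$ (Theorem III.6) | $\alpha<1$ (Theorem IV.3) |
| $d\ge3$ | $\alpha\ge(d+1)/2$ (Theorem III.6) | $\alpha<(d+1)/2$ (Theorems IV.3, IV.4) |

A heuristic explains why the plane is special. In time $L^2$ a follower diffuses over a volume of order $L^d$, while the leader can set of order $L^2$ traps of unit size. These are comparable only when $d=2$.

We will often replace $F(x-x_l)$ by another force, and we use three standard facts. The letters $C$ and $c$ denote positive constants that may change from line to line.

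*Free motion.* A *free* follower feels zero force. Its position is
$$
x(s)=x(0)+\phi(s)v(0)+\nu(s),\qquad \phi(s)=\frac{1-e^{-ks}}k,\qquad \nu(s)=\sigma\int_0^s\phi(s-s')\,dW(s'). \tag{2}
$$
The coordinates of $\nu(s)$ are independent centered Gaussians with variance comparable to $\min(s^3,s)$. Also $\mathbb E\sup_{[j,j+1]}|\dot\nu|^2\le C$ for all $j$.

*Liouville's theorem.* If the force depends only on $(t,x)$, then for each noise path the flow over a time $s$ is injective where defined and has Jacobian $e^{-kds}$. Hence a state density bounded by $M$ remains bounded by $Me^{kds}$.

*Change of force.* We call $\int|\Delta|^2dt$ the *cost* of a force $\Delta$ along a path.

**Lemma II.2.** *Let $P$ and $Q$ be the laws of two followers with the same initial distribution, whose non-anticipating forces differ by $\Delta$. Let $E$ be an event determined by the path up to a stopping time $\tau\le\infty$. Suppose that on $E$, up to time $\tau$, there is no collision and the cost of $\Delta$ is at most $\sigma^2K$. Then*
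$$
P(E)\ge e^{-K}Q(E)^2\qquad\text{and}\qquad P(E)\ge Q(E)-\sqrt{e^K-1}.
$$

*Proof.* Switch $\Delta$ off at $\tau$, at a collision, or when its cost reaches $\sigma^2K$, whichever comes first. By Girsanov's theorem [12] and uniqueness before collisions, $P(E)=\mathbb E_Q[Z1_E]$, where $Z=\exp(\mathcal M-\frac12\langle\mathcal M\rangle)$ for a martingale with $\langle\mathcal M\rangle\le K$. Thus $\mathbb E_QZ=1$, $\mathbb E_QZ^2\le e^K$ and $\mathbb E_QZ^{-1}\le e^K$. Both claims follow from the Cauchy–Schwarz inequality. ∎

## III. Confinement Analysis

In this section $\alpha>1$, so that $F=-\nabla\Phi$ with $\Phi(z)=A|z|^{2-2\alpha}/(2\alpha-2)>0$. Shrinking a well made from this potential also deepens it. The first lemma shows that such a well can hold a noisy follower forever.

**Lemma III.1.** *Let $O$ be bounded and open. Let $U$ be smooth near $\bar O$, with $U\ge0$ on $O$ and $U\ge b>0$ on $\partial O$. Let $c(s)$ be a $C^2$ curve and $\vartheta>0$. Put $y=x-c$ and $w=v-\dot c$. Suppose that the follower feels the force $-\nabla_y\Psi$, where $\Psi(s,y)=e^{\vartheta s}U(e^{ks/2}y)$, and define*
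$$
H=\tfrac14|w|^2+\tfrac14|w+ky|^2+\Psi .
$$
*If $y(0)\in O$, the probability that $e^{ks/2}y(s)$ ever leaves $O$ is at most*
$$
\frac1b\Big(H(0)+\frac{d\sigma^2}{2\vartheta}\Big)+\sqrt{\frac2b}\int_0^\infty|\ddot c+k\dot c|\,e^{-\vartheta s/2}\,ds. \tag{3}
$$

*Proof.* Let $a=\ddot c+k\dot c$. Since $\partial_s\Psi=\vartheta\Psi+\frac k2y\cdot\nabla\Psi$, Itô's formula shows that the drift of $H$ is
$$
\vartheta\Psi-\tfrac k2|w|^2-(w+\tfrac k2y)\cdot a+\tfrac{d\sigma^2}2\ \le\ \vartheta H+\sqrt{2H}\,|a|+\tfrac{d\sigma^2}2 .
$$
The process $e^{-\vartheta s}H$ reaches $b$ no later than the exit from $O$. Until it does, it is nonnegative and its drift is at most $\sqrt{2b}\,|a|e^{-\vartheta s/2}+\frac{d\sigma^2}2e^{-\vartheta s}$. Optional stopping gives (3). ∎

### A. Averaged inputs

A fast leader can divide its time among many places. An *averaged input* is a family $\mu=(\mu_t)$ of nonnegative measures of mass at most one, which exerts the force $G_\mu(t,x)=\int F(x-q)\,d\mu_t(q)$. A collision now means meeting the closure $\Sigma$ of $\{(t,q):q\in\operatorname{supp}\mu_t\}$. By the Cauchy–Schwarz inequality,
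$$
|G_\mu(t,x)|^2\le A^2\int|x-q|^{-2\beta}\,d\mu_t(q). \tag{4}
$$

A *plan of order $n$* is an averaged input with $\mu_t=\delta_{x_l(t)}$ on $[0,n]$, where $x_l$ is smooth, starts at the given point, and is constant near $t=n$. For $t>n$ it must be of one of two types.

*Shell type*, used when $\alpha\ge(d+1)/2$. For each $j\ge1$, the mass $2^{-j}$ is spread uniformly over the sphere of radius $je^{-kt/2}$ about $\gamma(t)$. For this type we set $\kappa=k/2$.

*Atomic type*, used when $d=2$. For this type we set
$$
\theta=\frac{(\alpha-1)k}2,\qquad \kappa=\frac{\theta}{5\beta}<\frac k2 .
$$
We require that $(n,\infty)$ split into finitely many intervals, on each of which $\mu_t=\sum_jm_j(t)\delta_{q_j(t)}$ is a finite, possibly empty, sum. Up to the endpoints of each interval, the $m_j$ are positive and $C^1$, and the $q_j$ are $C^2$ and pairwise distinct. We also require that, for some $C_0$,
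$$
\sum_jm_j(t)\le C_0e^{-\theta t},\qquad |q_j(t)-\gamma(t)|\le C_0e^{-\kappa t},\qquad |\dot q_j(t)|\le C_0 . \tag{5}
$$

Let $P_\mu$ be the law of the follower when its initial state is standard Gaussian. Define the events
$$
S_R=\{|x(t)-\gamma(t)|<Re^{-\kappa t}\text{ for all }t\ge0\},\qquad S=\bigcup_{R>0}S_R .
$$

**Lemma III.2.** *Under a plan $\mu$ there is $P_\mu$-almost surely no collision. The same is true under any input, from every state with $x(0)\ne x_l(0)$. For a plan of shell type, $P_\mu(S)=1$.*

*Proof.* Consider a compact time interval on which $\mu_t$ consists of finitely many distinct atoms. Choose a compactly supported $C^1$ vector field $V(t,x)$ that equals $\dot q_j(t)$ near $q_j(t)$. Let $\Psi=\sum_jm_j\Phi(x-q_j)$ and $H=\frac12|v-V|^2+\Psi$. The drift of $H$ is
$$
\partial_t\Psi+V\cdot\nabla\Psi+O(1+|v|^2)\le C(1+H).
$$
So $H$ stays finite, and a follower that starts off the atoms never meets them. Under $P_\mu$ the state has a density at each switching time, by Liouville's theorem. It is therefore almost surely off the new atoms or spheres.

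The shells have potential $e^{(\alpha-1)kt}U(e^{kt/2}(x-\gamma))$, where $U\ge0$ is smooth off the spheres $|y|=j$. Since $2\alpha-2\ge d-1$, Fatou's lemma shows that $U\to\infty$ at each sphere. Apply Lemma III.1 from time $n$, with $c=\gamma$ and with $O$ the component of the sublevel set of height $b$ that contains the follower. The bound (3) tends to zero as $b\to\infty$. Hence the follower almost surely never touches a sphere, and $S$ occurs. ∎

The next lemma replaces one more unit of time by an actual leader path.

**Lemma III.3.** *Let $\mu$ be a plan of order $n$. There are plans $\mu^{(i)}$ of order $n+1$, equal to $\mu$ outside $(n,n+1]$, such that $\liminf_iP_{\mu^{(i)}}(S_R)\ge P_\mu(S_R)$ for every $R$.*

*Proof.* Divide $[n,n+1]$ into short intervals. On each, approximate the value of $\mu_t$ at the midpoint by finitely many atoms in its support, and put the missing mass at a distant point. Let the leader rest at each of these points for the corresponding fraction of the interval. Now let the mesh and the approximation error tend to zero, and let the distant point tend to infinity.

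Use the same initial state and noise for all systems. Almost surely, the path $x$ under $\mu$ has a tubular neighborhood at positive distance from $\Sigma$. In it the approximating forces are eventually uniformly bounded and Lipschitz in $x$. Moreover,
$$
\int_n^t\big[F(x(s)-x_l(s))-G_\mu(s,x(s))\big]\,ds\to0
$$
uniformly on $[n,n+1]$. By Gronwall's inequality, the solutions converge uniformly on this interval.

Next replace each jump of the leader, including the one at time $n$, by a smooth transit along a segment. At each jump time the follower has a density, so it is almost surely off that segment. The solutions therefore converge again as the transit times tend to zero. A diagonal choice gives plans $\mu^{(i)}$ whose solutions converge in probability, uniformly on $[0,n+1]$.

The condition defining $S_R$ is open on $[0,n+1]$. Let $g(z)$ be the probability that it holds after time $n+1$, starting from the state $z$ at that time. By Liouville's theorem, the states $z^{(i)}$ and $z$ at time $n+1$ have uniformly bounded densities. Lusin's theorem then gives $g(z^{(i)})\to g(z)$ in probability. The claim follows from the Markov property. ∎

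### B. Capture in the plane

Now let $d=2$. For $\alpha<3/2$ a circle is a barrier of finite height, so the shell argument fails. We use small traps instead.

Let $e_1,e_2,e_3$ be unit vectors at mutual angles $2\pi/3$, and let $m_0=(1-e^{-\theta})/2$. A *trap* of age $s\ge0$ with center $c$ consists of three atoms of mass $\frac13m_0e^{-\theta s}$, placed at $c+\ell e^{-ks/2}e_r$. Up to a function of $s$, its potential has the form in Lemma III.1, with $\vartheta=\theta$ and
$$
U(y)=m_0\ell^{2-2\alpha}U_0(y/\ell),\qquad U_0(y)=\tfrac13\sum_r\big[\Phi(y-e_r)-\Phi(e_r)\big].
$$
Since $\sum_re_r=0$ and $\sum_re_re_r^T=\frac32I$, we have $\nabla U_0(0)=0$ and $\nabla^2U_0(0)=A(\alpha-1)I$. This is the linearization found for the circle in [1].

Choose $r_1<1/2$ such that $U_0>0$ for $0<|y|\le r_1$, and let $O$ be the disc of radius $r_1\ell$. Then $b=\min_{\partial O}U\to\infty$ as $\ell\to0$. By (3), we can fix $\ell\in(0,1)$ and then $r_0,\varepsilon_0\in(0,1)$, depending only on $A,k,\sigma,\alpha$, with the following property.

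**(T)** *Suppose that $|x-c|\le r_0$ and $|v-\dot c|\le1$ at age zero, and that $\int_0^\infty|\ddot c+k\dot c|e^{-\theta s/2}ds\le\varepsilon_0$. Then with probability at least $1/2$, a follower that feels only this trap is* held, *meaning that $|x-c|\le\frac12\ell e^{-ks/2}$ for all $s\ge0$.*

We must also know that an escaped follower is unlikely to run into existing traps, however fast it leaves. The following lemma is proved in Appendix A.

**Lemma III.4.** *Let $q$ be a planar curve of speed at most $C_0$, and let $r,s_0\in(0,1]$. For a free follower with any initial state, the probability that $|x(s)-q(s)|\le re^{-4\kappa s}$ for some $s\ge s_0$ is at most $C(r/s_0^3)^{1/2}$. The constant depends only on $k,\sigma,\kappa,C_0$.*

The next proposition is the main step. It captures a fixed fraction of the lost followers while barely disturbing the others.

**Proposition III.5.** *Let $d=2$ and $\alpha>1$. There is $p_0\in(0,1)$, depending only on $A,k,\sigma,\alpha$, with the following property. For every atomic plan $\mu$ of order $n$ and all $\varepsilon,R_0>0$, there is an atomic plan $\mu'$ of order $n$, equal to $\mu$ on $[0,n]$, such that*
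$$
P_{\mu'}(S_{R'})\ge P_\mu(S_{R'})-\varepsilon\quad(R'\le R_0),\qquad P_{\mu'}(S^c)\le(1-p_0)P_\mu(S^c)+4\varepsilon .
$$

*Proof.* The constants $\delta$, $p_1$ and $K$, fixed in Steps 4 and 5, depend only on $A,k,\sigma,\alpha$. The numbers $t_*$, $R\ge\max(R_0,C_0)$, $M$ and $L$ are then taken large, in this order.

*Step 1: exit states.* Let $\tau$ be the first time at which $|x-\gamma|\ge Re^{-\kappa t}$, so that $S_R=\{\tau=\infty\}$. Take $t_*>0$ beyond the last switching time of $\mu$. Suppose that $t_*\le\tau<\infty$, and let $x^0$ be a free follower started from the state at time $\tau$. We claim that, with probability at least $1-p_1/2$, the path $x^0$ satisfies
$$
\operatorname{dist}\big(x(t),\operatorname{supp}\mu_t\big)\ge e^{-4\kappa t}\qquad\text{for all }t\ge\tau. \tag{6}
$$

Put $s_0=e^{-\kappa\tau}$, and let $e$ be the unit vector in the direction of $x(\tau)-\gamma(\tau)$. The derivative of $e^{\kappa t}|x-\gamma|$ at $\tau$ is nonnegative, so $e\cdot v(\tau)\ge-\kappa Rs_0-\Gamma$. By (2), on $[\tau,\tau+s_0]$,
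$$
e\cdot(x^0-\gamma)\ge s_0\Big(R-\kappa Rs_0-2\Gamma-\sup_{[0,1]}|\dot\nu|\Big).
$$
For large $t_*$ and $R$, this exceeds $(C_0+1)s_0$ with probability at least $1-p_1/4$. By (5), that gives (6) on this interval. For later times, Lemma III.4 with $r=s_0^4$ bounds the failure probability by $Cs_0^{1/2}$ per atom. This proves the claim.

Since $4\beta\kappa<\theta$, we may also assume that the cost of $G_\mu$ after $\tau$ is at most $1$ along any path satisfying (6). Take $R$ so large that $P_\mu(\tau<t_*)\le\varepsilon$ and $P_\mu(S_R)\ge P_\mu(S)-\varepsilon$. Then take $M$ so large that the event
$$
E_0=\{t_*\le\tau\le M,\ |x(\tau)|+|v(\tau)|\le M\}
$$
satisfies $P_\mu(E_0)\ge P_\mu(S_R^c)-2\varepsilon$.

*Step 2: the new traps.* Let $J=\lfloor\delta L^2\rfloor$ with $\delta\le1$. Let $t_j=L^2+j$ for $1\le j\le J$, and let $\rho=L^{(1+\beta)/(2\beta)}$. The set
$$
B_j=\{\xi:\ |\xi-\gamma(t)|<\rho e^{-\kappa(t-t_j)}\text{ for some }t\ge t_j\}
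$$
has area $O(\rho^2)=o(L^2)$. Indeed, the $r$-neighborhood of a curve of length $\Lambda$ has area at most $2\Lambda r+\pi r^2$, and we can sum this bound over unit time intervals.

Choose independent points $\xi_j$, with $\xi_j$ uniform on $\{|\xi|\le L\}\setminus B_j$. For large $L$ their densities are at most $L^{-2}$.

Let $\psi$ be smooth, with $0\le\psi'\le1$ and $|\psi''|\le C$, equal to $t$ for $t\le3L^2$, and constant for $t\ge3L^2+1$. Define
$$
h(t)=e^{-\kappa(t-\psi(t))},\qquad c_j(t)=\gamma(t)+h(t)\big(\xi_j-\gamma(\psi(t))\big).
$$
Form $\mu'$ by adding to $\mu$, for each $j$, a trap born at time $t_j$ with center $c_j$. This center rests at $\xi_j$ until time $3L^2$ and then approaches $\gamma$ at rate $\kappa$. For $t\ge t_j$,
$$
|c_j-\gamma|\ge\rho e^{-\kappa(t-t_j)},\qquad c_i-c_j=h\,(\xi_i-\xi_j),\qquad h\ge e^{-\kappa(t-t_j)}\ge e^{-k(t-t_j)/2}. \tag{7}
$$
The quantity $\ddot c_j+k\dot c_j$ vanishes up to age $L^2$ and is $O(L^2)$ afterwards. So the integral condition in (T) holds for large $L$.

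*Step 3: followers near the target are barely disturbed.* Let $D_j(t)$ be the disc of radius $e^{-k(t-t_j)/2}$ about $c_j(t)$. It contains trap $j$ and any follower held by it. By (7), for large $L$,
$$
|x-\gamma(t)|\le Re^{-\kappa t}\quad\Longrightarrow\quad\operatorname{dist}(x,D_j(t))\ge\tfrac12\rho e^{-\kappa(t-t_j)}. \tag{8}
$$
In particular, new and old atoms never meet. Atoms of two new traps meet only if $\xi_i-\xi_j$ lies on one of finitely many smooth curves, which has probability zero. For $t\ge L^2$, the new and old masses are each at most $1/2$. The bounds (5) hold with a larger constant. Hence $\mu'$ is an atomic plan for almost every $\xi=(\xi_j)$.

By (4) and (8), the cost of the new traps up to time $\tau$ is at most
$$
CJ\rho^{-2\beta}\int_0^\infty e^{-(\theta-2\beta\kappa)s}ds=O(L^{1-\beta}).
$$
So for large $L$, Lemma II.2 gives
$$
P_{\mu'}(E)\ge P_\mu(E)-\varepsilon/2 \tag{9}
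$$
for every event $E$ determined by the path up to $\tau$, uniformly in $\xi$. This proves the first assertion.

*Step 4: a reference follower is captured.* Fix an exit time and state allowed by $E_0$. Let $(x^0,v^0)$ be the free follower started there, independent of $\xi$. Say that trap $j$ *hits* if $|x^0(t_j)-\xi_j|\le r_0$ and $|v^0(t_j)|\le1$.

At time $t_j$ the state is Gaussian. Its position variance is of order $L^2$, its velocity variance is of order $1$, and the cross-covariance is bounded. For large $L$, its mean position is at most $L$ and its mean velocity at most $1$ in norm. Its density is therefore at least $cL^{-2}$ on $\{|x|\le2L,\ |v|\le1\}$. So trap $j$ hits with probability at least $c_*L^{-2}$, where $c_*$ depends only on the model parameters.

Call $j$ *isolated* if
$$
\sum_{i\ne j}\min\big\{1,(|\xi_i-\xi_j|/4)^{-2\beta}\big\}<1 .
$$
The summand is integrable over the plane because $\beta>1$. Hence, conditionally on $x^0$ and $\xi_j$, the probability that another trap hits or that $j$ is not isolated is at most $C\delta$. Fix $\delta$ so that this is at most $1/2$. With probability at least $c_*\delta/4=:4p_1$, some trap hits and the first one to do so is isolated.

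Define a *reference follower* that is free until the first hit and afterwards feels only the trap that hit it. By (T) and the Markov property, it is held by an isolated trap with probability at least $2p_1$.

*Step 5: the neglected forces have bounded cost.* We bound three contributions along the reference path.

(a) *Old atoms.* A held follower satisfies the inequality in (6), by (5) and (8). Before the hit, (6) fails with probability at most $p_1/2$. Outside that event, the old atoms have cost at most $1$.

(b) *Other new traps, after the hit.* Suppose that the follower is held by an isolated trap $j$. Then $|\xi_i-\xi_j|>4$ for $i\ne j$. By (7), its distance to the atoms of trap $i$ is at least $\frac12e^{-\kappa(t-t_i)}|\xi_i-\xi_j|$. By (4), the cost is at most $C\sum_{i\ne j}|\xi_i-\xi_j|^{-2\beta}\le C$.

(c) *New traps, before the hit.* All centers are still at rest. By (4), the cost is at most
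$$
X=\sum_{i=1}^J\sum_{r=1}^3\sum_{m=0}^\infty A^2e^{-\theta m}\operatorname{dist}(\xi_i,\mathcal C_{irm})^{-2\beta},
$$
where $\mathcal C_{irm}$ is the curve $x^0(t_i+s)-\ell e^{-ks/2}e_r$, $s\in[m,m+1]$. These curves are independent of $\xi$. For large $L$, their expected lengths are bounded in terms of $k$ and $\sigma$. For a curve $\mathcal C$ of length $\Lambda$ and any $a>0$, the area bound of Step 2 gives
$$
\int\min\{1,a\operatorname{dist}(\xi,\mathcal C)^{-2\beta}\}\,d\xi
\le\int_0^1\Big[2\Lambda\Big(\frac a\lambda\Big)^{\frac1{2\beta}}+\pi\Big(\frac a\lambda\Big)^{\frac1\beta}\Big]d\lambda
\le C\big(\Lambda a^{\frac1{2\beta}}+a^{\frac1\beta}\big).
$$
Here we again used $\beta>1$. Since $\min\{1,\cdot\}$ is subadditive, for $K_1\ge1$ we obtain
$$
\Pr(X>K_1)\le\mathbb E\min\{1,X/K_1\}\le CJL^{-2}K_1^{-1/(2\beta)} .
$$
This is at most $p_1/2$ for a constant $K_1$ depending only on the model parameters.

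Thus, with probability at least $p_1$ over $\xi$ and the noise, the reference follower is held and the neglected forces have cost at most a constant $\sigma^2K$. On this event there is no collision.

*Step 6: conclusion.* Let $\pi_\xi$ be the probability of $S$ under $\mu'$, starting from the given exit time and state. A held path belongs to $S$. Applying Lemma II.2 for each $\xi$, and then Jensen's inequality, gives
$$
\mathbb E_\xi\,\pi_\xi\ge e^{-K}p_1^2=:p_0 .
$$
Inequality (9) extends from events to random variables with values in $[0,1]$. By the strong Markov property,
$$
P_{\mu'}(S)\ge P_\mu(S_R)+\mathbb E_\mu[1_{E_0}\pi_\xi]-\varepsilon .
$$
The average of the middle term over $\xi$ is at least $p_0P_\mu(E_0)$. Fix a value of $\xi$ for which it is at least this large and $\mu'$ is a plan. Then
$$
P_{\mu'}(S^c)\le(1-p_0)P_\mu(S_R^c)+3\varepsilon\le(1-p_0)P_\mu(S^c)+4\varepsilon .\qquad∎
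$$

We now alternate this construction with Lemma III.3.

**Theorem III.6.** *Suppose that $d=2$ and $\alpha>1$, or that $d\ge3$ and $\alpha\ge(d+1)/2$. Let $\gamma$ be $C^2$ with bounded velocity and acceleration. There is a smooth input such that, for every initial state with $x(0)\ne x_l(0)$, almost surely no collision occurs and*
$$
\sup_{t\ge0}e^{\kappa t}|x(t)-\gamma(t)|<\infty .
$$
*One can take $\kappa=\dfrac{(\alpha-1)k}{10(2\alpha-1)}$ in the plane, and $\kappa=k/2$ whenever $\alpha\ge(d+1)/2$.*

*Proof.* We construct plans $\mu^n$ of order $n$ and numbers $R_n$ such that $\mu^{n+1}=\mu^n$ on $[0,n]$ and
$$
P_{\mu^n}(S_{R_j})>1-2^{-j}\qquad(1\le j\le n). \tag{10}
$$
Start with the shell plan or the empty atomic plan of order $0$.

Given $\mu^n$, first arrange that $S$ has probability greater than $1-2^{-n-1}$ while (10) still holds. For shell plans this is automatic, by Lemma III.2. For atomic plans, apply Proposition III.5 finitely many times with small $\varepsilon$. Then choose $R_{n+1}$ large and apply Lemma III.3 to obtain $\mu^{n+1}$.

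The plans define one smooth leader path on $[0,\infty)$. Its follower law $P$ agrees with $P_{\mu^n}$ up to time $n$. Letting $n\to\infty$ in (10) gives $P(S_{R_j})\ge1-2^{-j}$, and so $P(S)=1$.

It remains to pass from Gaussian initial states to all initial states. For $t>0$, let $N_t$ be the set of states at time $t$ from which $S$ fails with positive probability. Under $P$, the state at time $t$ lies in $N_t$ with probability zero.

A free follower with Gaussian initial state almost surely avoids the leader. Indeed, by (2), given $v(0)$ and the noise, the values of $x(0)$ that lead to a collision lie on a $C^1$ curve. So the leader's force has finite cost on $[0,t]$. By Lemma II.2, the free state also lies in $N_t$ with probability zero. That state has a positive density, so $N_t$ is Lebesgue null.

Now start from any state with $x(0)\ne x_l(0)$. With probability tending to one as $t\to0$, the force stays below a fixed bound on $[0,t]$. By Lemma II.2 with the roles reversed, the state lies in $N_t$ with probability zero on this event. Letting $t\to0$ completes the proof. ∎

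## IV. Escape Analysis

We first show that for $\alpha<1$ no leader can concentrate the follower's distribution in phase space. Fix $q>d$ and $M,R>0$. Let $\mathcal G$ be the class of continuous forces $G(t,x)$ that are smooth in $x$ with bounded derivatives, vanish for $|x|\ge R+1$, and satisfy $\|G(t,\cdot)\|_{L^q}\le M$. In the next two results, constants depend only on $d,k,\sigma,q,M,R$.

**Lemma IV.1.** *There is a constant $B_1$ such that, for every $G\in\mathcal G$ and every initial state, the state at time $1$ has a density $f_1$ with $\|f_1\|_{L^2}^2\le B_1$.*

*Proof.* By weak approximation, it suffices to treat smooth, compactly supported initial probability densities. The flow has bounded derivatives and the noise has Gaussian tails, so $f_t$ is a Schwartz function. It solves
$$
\partial_tf+v\cdot\nabla_xf+G\cdot\nabla_vf=k\nabla_v\cdot(vf)+\tfrac{\sigma^2}2\Delta_vf. \tag{11}
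$$
Writing $\|\cdot\|$ for the $L^2$ norm, we have
$$
\tfrac d{dt}\|f\|^2=kd\,\|f\|^2-\sigma^2\|\nabla_vf\|^2. \tag{12}
$$

Let $\hat f(\xi,\eta)$ be the unitary Fourier transform in $(x,v)$, so that $|\hat f|\le1$. Let $a\ge1$ and $\lambda=a^n$, where $n=\max\{3/2,\ q/(q-d)\}$. Define
$$
N=\lambda^2+|\xi|^2+a^2|\eta|^2,\qquad m=\frac{a\,\xi\cdot\eta}N,\qquad I=\int m|\hat f|^2 .
$$
From (11),
$$
\dot I=\int\big[-\xi\cdot\nabla_\eta m+k\nabla_\eta\cdot(\eta m)-\sigma^2|\eta|^2m\big]|\hat f|^2-2\operatorname{Re}\int m\,\overline{\hat f}\ \widehat{G\cdot\nabla_vf}.
$$
We have $|m|\le\frac12$ and $|\eta\cdot\nabla_\eta m|\le\frac12$. Moreover,
$$
\xi\cdot\nabla_\eta m\ge a\Big(1-\frac{\lambda^2+3a^2|\eta|^2}N\Big)\ge\frac a2-a\,1_{\{N\le2\lambda^2\}}-3|\eta|^2,
$$
where we used $a^3\le\lambda^2$. The set $\{N\le2\lambda^2\}$ has volume at most $C\lambda^{2d}$.

For the force term, use $|m|\le a|\eta|(\lambda^2+|\xi|^2)^{-1/2}$. For any function $g(x)$, the Hölder and Hausdorff–Young inequalities give
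$$
\big\|(\lambda^2+|\xi|^2)^{-1/2}\,\widehat{Gg}\big\|\le C\lambda^{d/q-1}\|G\|_{L^q}\|g\| .
$$
This is where $q>d$ is needed. Since $a\lambda^{d/q-1}\le1$, the force term is at most $C\|\nabla_vf\|^2$. With $b=1+2dn$, we obtain
$$
\dot I\le-(a/2-C)\|f\|^2+C\|\nabla_vf\|^2+Ca^b,
$$
where $C$ does not depend on $a$.

Let $\mathcal E=\|f\|^2+\min\{1,\sigma^2/C\}\,I$. It lies between $\frac12\|f\|^2$ and $\frac32\|f\|^2$. By (12), $\dot{\mathcal E}\le-ca\,\mathcal E+Ca^b$ for all $a$ above a constant $a_0$. Hence
$$
\|f_{t+s}\|^2\le3e^{-cas}\|f_t\|^2+C_1a^b\qquad(a\ge a_0).
$$
Suppose that $\|f_t\|^2\le B$ with $B\ge4C_1a_0^b$, and take $a=(B/4C_1)^{1/b}$. Then $\|f_{t+s}\|^2\le B/2$ for all $s\ge CB^{-1/b}$. If $B_1$ is large, these waiting times sum to less than $1$ over $B=2^jB_1$, $j\ge1$. The claim follows. ∎

**Proposition IV.2.** *There is $c>0$ such that, for every $G\in\mathcal G$ and every initial state, the follower leaves the ball $|x|\le R$ by time $2$ with probability at least $c$.*

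*Proof.* Let $E$ be the event that $|x|\le R$ throughout $[1,2]$. We may assume that $P(E)\ge3/4$.

We first discard fast followers. Let $V_0\ge\max\{8R,192kR\}$, and fix a noise path with $\sigma\sup_{[1,2]}|W-W(1)|\le V_0/8$. For $V=2^jV_0$, $j\ge0$, let $Z_V$ be the set of states at time $1$ with $V\le|v|<2V$ for which $E$ occurs.

Within time $s_V=8R/V$, the velocity of such a follower must change by $V/2$, since otherwise it would travel at least $4R$. Until that first happens, $|v|\le3V$, and friction and noise each contribute at most $V/8$ to the change. So the force contributes at least $V/4$. By Hölder's inequality,
$$
\int_1^{1+s_V}|G(t,x(t))|^q\,1_{\{|v(t)|\le3V\}}\,dt\ge cV^{2q-1}.
$$
By Liouville's theorem, the integral of the left side over all states at time $1$ is at most $Cs_VV^d$. Hence $Z_V$ has volume at most $CV^{d-2q}$.

Sum over $j$ and apply Lemma IV.1, using the independence of the state at time $1$ from the later noise. This gives $P(E,\ |v(1)|\ge V_0)\le1/4$ for a sufficiently large constant $V_0$.

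The set $\{f_1>4B_1\}$ has probability at most $1/4$. So the set
$$
Z=\{|v|\le V_0,\ f_1\le4B_1\}
$$
has probability at least $1/4$. Let $Q$ describe a follower that is free after time $1$. Restricted to states that start in $Z$, its position has density at most $CB_1V_0^d$ at all later times, by (2). Therefore $\mathbb E_Q\big[1_Z\int_1^2|G|^2dt\big]\le C$.

From any state at time $1$, a free follower satisfies $|x(2)|>R$ with probability at least some $c_2>0$. By Markov's inequality, with $Q$-probability at least $c_2/8$ it does so with cost at most $8C/c_2$. Lemma II.2 completes the proof. ∎

**Theorem IV.3.** *Let $d\ge2$, $0<\alpha<1$ and $R>0$. There are $C,c>0$, depending only on $d,A,k,\sigma,\alpha,\Gamma,R$, such that for every input, every initial state and every $T$,*
$$
P\big(\text{the solution exists and }|x-\gamma|\le R\text{ on }[0,T]\big)\le Ce^{-cT}.
$$
*In particular, a follower is confined forever with probability zero.*

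*Proof.* Cut $F$ off smoothly near the origin. A collision-free path on $[0,T]$ is unaffected by a sufficiently small cutoff, so it suffices to prove the bound uniformly in the cutoff. In the frame moving with $\gamma$, the force is
$$
G(t,y)=F(y+\gamma-x_l)-\ddot\gamma-k\dot\gamma .
$$

If $1/2\le\alpha<1$, choose $q>d$ with $q\beta<d$. After a smooth cutoff outside $|y|\le R$, the force belongs to $\mathcal G$, with $M$ independent of the leader and of the cutoff at the origin. So Proposition IV.2 applies.

If $\alpha<1/2$, then $F$ is globally Hölder continuous. Hence $G(t,y)-G(t,0)$ is uniformly bounded for $|y|\le R$. Under the force $G(t,0)$, the position at time $2$ is Gaussian with fixed covariance, so it lies outside the ball with probability bounded below. Lemma II.2, applied up to the exit time, transfers this bound to $G$.

In both cases the Markov property at times $2,4,\dots$ gives the result. ∎

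In dimension $d\ge3$ there is a second obstruction: a leader with $\beta<d$ fails to catch most of a widely spread population.

**Theorem IV.4.** *Let $d\ge3$, $1\le\alpha<(d+1)/2$ and $\varepsilon>0$. There is a Gaussian initial distribution such that, for every input,*
$$
P\Big(\text{the solution exists for all time and }\sup_t|x-\gamma|<\infty\Big)\le\varepsilon .
$$
*In particular, system (1) is not globally confinable.*

*Proof.* Let $x(0)$ and $v(0)$ be independent centered Gaussians with covariances $T_0I$ and $\frac{\sigma^2}{2k}I$, where $T_0$ is large. The case $\alpha=1$ is treated in Appendix B. Here we assume $1<\beta<d$.

Let $g_t$ be the density of the free follower. Its position variance is comparable to $T_0+t$, and its conditional velocity variance is bounded below. Hence
$$
\sup_x\int\big(g_t+|\nabla_vg_t|\big)\,dv\le C(T_0+t)^{-d/2}. \tag{13}
$$

Cut $F$ off smoothly near the origin. Let $G$ be the resulting force and $f_t$ the corresponding solution of (11). Write $G=G_1+G_2$, where $G_1$ is the restriction of $G$ to $|x-x_l|\le1$. Since $\beta<d$, we have $\|G_1\|_{L^1}\le C$. Since $\beta>1$ and $d\ge3$, there is $r\in(1,d/2)$ with $2\beta r>d$, and then $\||G_2|^2\|_{L^r}\le C$. These constants are independent of the input and the cutoff.

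Put $\chi=f/g$ and $B(\chi)=(\chi-1)^2/(\chi+1)$, and let $\mathcal D=\int gB(\chi)$. Then
$$
\dot{\mathcal D}=-\frac{\sigma^2}2\int gB''(\chi)|\nabla_v\chi|^2+\int g\,\chi B''(\chi)\,G\cdot\nabla_v\chi .
$$
The integrations by parts are valid because $f$ and $g$ are Schwartz functions, $gB(\chi)\le f+g$, and $B'$ is bounded.

We have $B''=8/(1+\chi)^3$. So $\chi B''$ is the derivative of the bounded function $4\chi^2/(1+\chi)^2$. Integrating by parts in $v$ bounds the $G_1$ term by $4\int|G_1||\nabla_vg|$. Since $\chi^2B''$ is bounded, Young's inequality absorbs the $G_2$ term into the dissipation, leaving $C\int|G_2|^2g$. By (13) and Hölder's inequality,
$$
\dot{\mathcal D}\le C(T_0+t)^{-d/2}+C(T_0+t)^{-d/(2r)} .
$$

Both exponents exceed one, and $\mathcal D(0)=0$. So for large $T_0$ we have $\|f_t-g_t\|_{L^1}\le\sqrt{2\mathcal D}\le\varepsilon$ for all $t$. Removing the cutoff, the probability that the solution exists up to time $t$ and $|x(t)-\gamma(t)|\le R$ is at most $\varepsilon+CR^d(T_0+t)^{-d/2}$. Let $t\to\infty$, and then $R\to\infty$. ∎

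**Remark IV.5.** The escape bounds are not caused by collisions. They hold uniformly for forces cut off near the leader or, in Appendix B, are attained by collision-free paths. They also show that close approaches cannot be avoided in Theorem III.6. If $\alpha\ge1/2$ and a follower stays at least a fixed distance from the leader, it feels a bounded force. By Proposition IV.2, it does so and remains confined forever with probability zero.

## V. Conclusion

We determined the critical repulsion exponent for global open-loop confinement of non-interacting noisy double integrators by a leader of unrestricted speed. For $d\ge3$, confinement is possible if and only if $\alpha\ge(d+1)/2$. In the plane it is possible for $\alpha>1$ and impossible for $\alpha<1$. Thus the local, noise-free stability condition of [1] also marks the global threshold under noise.

The planar case $\alpha=1$ remains open. Our construction gives no useful bound on the leader's speed or on the random time at which a follower is captured, and it controls positions rather than velocities. Quantitative versions, and an extension to interacting followers, are directions for further work.

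## Appendix

### A. Proof of Lemma III.4

Let $M\ge1$, $M_j=M(1+j)^2$ and $r_j=re^{-4\kappa j}$. We have $\mathbb E\sup_{[j,j+1]}(|\nu|^2+|\dot\nu|^2)\le C(1+j)$. So, outside an event of probability at most $C/M$, both $|\nu|$ and $|\dot\nu|$ are at most $M_j$ on $[j,j+1]$ for every $j\ge0$.

Outside that event, a close approach at a time $s\in[j,j+1]$ requires
$$
|x(0)+\phi(s)v(0)-q(j)|\le M_j+C_0+1 .
$$
The times $s\ge s_0$ in $[j,j+1]$ that satisfy this inequality form a deterministic interval. On it, $x(0)+\phi(s)v(0)$ moves monotonically along a segment of length at most $CM_j$.

Divide this interval into at most $CM_j/r_j$ deterministic pieces, on each of which $\phi v(0)$, $q$ and $\nu$ each move by at most $r_j$. A close approach forces $|x-q|\le4r_j$ at an endpoint of some piece. At each endpoint this has probability at most $Cr_j^2/s_0^3$, by (2).

The total probability is therefore at most $C/M+CMr/s_0^3$. Take $M=(s_0^3/r)^{1/2}$. If this number is less than one, the claim is trivial. ∎

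### B. Proof of Theorem IV.4 for $\alpha=1$

Write $\langle z\rangle=(1+|z|^2)^{1/2}$ and $F_1(z)=Az/\langle z\rangle^2$. This field is bounded and has nonnegative divergence. Let $\zeta=x+v/k$. Let $Q$ describe a reference follower that is free for $t<1$ and feels the force $F_1(\zeta-x_l)$ afterwards. Its velocity has uniformly bounded moments of every order, and
$$
k\,d\zeta=1_{\{t\ge1\}}F_1(\zeta-x_l)\,dt+\sigma\,dW .
$$

Let $\varrho_t$ be the density of $\zeta(t)$, and let $y_p=\int\varrho^p$. The sign of the divergence gives $\dot y_p\le-c_p\|\nabla\varrho^{p/2}\|_{L^2}^2$. Nash's inequality [10] states that $\|g\|_{L^2}^{2+4/d}\le C\|\nabla g\|_{L^2}^2\|g\|_{L^1}^{4/d}$. It yields
$$
\frac d{dt}\,y_p^{-2/d}\ge c_p\,y_{p/2}^{-4/d}.
$$
Induction over $p=2,4,8,\dots$ and interpolation give, for every finite $p\ge1$,
$$
\|\varrho_t\|_{L^p}\le C_p(T_0+t)^{-\frac d2(1-\frac1p)} .
$$
It follows that $Q(|x(t)-\gamma(t)|\le R)\to0$ for every $R$. So the tracking error is unbounded $Q$-almost surely. Taking $p$ conjugate to $2d/5$, we also obtain
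$$
\sup_z\mathbb E_Q\langle\zeta(t)-z\rangle^{-4}\le C(T_0+t)^{-5/4}. \tag{14}
$$

Let $\Delta$ be the difference between the actual and reference forces. For $t<1$ the position is Gaussian, and $\mathbb E_Q|\Delta|^2\le C/T_0$ because $d\ge3$. For $t\ge1$, the relations $|F-F_1|(z)=A|z|^{-1}\langle z\rangle^{-2}$ and $|\nabla F_1(z)|\le C\langle z\rangle^{-2}$ give
$$
|\Delta|\le C\big(1+|x-x_l|^{-1}\big)\langle v\rangle^3\langle\zeta-x_l\rangle^{-2}.
$$

Condition on the state at time $t-1$. The increments $\zeta(t)-\zeta(t-1)$ and $v(t)-e^{-k}v(t-1)$ have bounded conditional moments of every order. The conditional expectation of $|x(t)-x_l(t)|^{-5/2}$ is also bounded. Indeed, for a free follower this holds with any exponent below $3$, and the Girsanov density of a bounded force over unit time has bounded moments of every order. Hölder's inequality, first conditionally and then with exponents $10$ and $10/9$, together with (14), gives
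$$
\mathbb E_Q|\Delta(t)|^2\le C\,\mathbb E_Q\big[\langle v(t-1)\rangle^6\langle\zeta(t-1)-x_l(t)\rangle^{-4}\big]\le C(T_0+t)^{-9/8}.
$$

The expected total cost therefore tends to zero as $T_0\to\infty$, uniformly over inputs. A path of finite cost has no collision, since $x-x_l$ is $C^1$. By Markov's inequality and Lemma II.2, for large $T_0$ the actual tracking error is unbounded with probability at least $1-\varepsilon$. ∎
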